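# Switching Strategies With Optimal Regret for Multiplicative Loss on Every Convex Decision Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kozat and Singer showed that a sequential investor in $m$ stocks can compete with every piecewise constant rebalanced portfolio at a regret of about $\frac{m-1}{2}\ln n$ per segment and $\ln n$ per transition, where $n$ is the data length. Their theorem requires decisions in the simplex and linear gains. We remove both requirements. For every compact convex decision set of dimension $d$ and all nonnegative concave gains, a strongly sequential strategy pays at most $\frac d2\ln(1+n/d)+\frac72d$ per segment. This halves the coefficient $d$ of $\ln n$ known at this generality, and it needs no smoothness, curvature or gradient bound. A lower bound matches the leading terms for every decision set and every number of transitions. We also determine the minimax cost of one segment to within $o(1)$, and show that the simplex has the largest constant term among all convex sets of its dimension. The strategy replaces the Dirichlet prior by the equilibrium measure of the decision set.**

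***Index Terms*—Convex body, equilibrium measure, exp-concave loss, minimax regret, portfolio, switching, universal.**

## I. Introduction

This paper concerns sequential decisions whose gains multiply over time, in an environment where the best decision changes at unknown moments. The standard example is an investor who divides wealth among $m$ stocks. The decision is then a point of the simplex, and the gain is linear in it. Many problems of the same kind lack one of these two features.

An investor may be allowed to sell short or buy on margin, or may have to respect a quadratic limit on risk. The admissible portfolios then form a convex set that can be curved and can extend far outside the simplex. In model combination, many models may span a space of small dimension, and one would like to pay for that dimension and not for their number. In sequential estimation of a quantum state, the decision is a density matrix and the gain is the probability it assigns to the observed outcome.

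The gain may also be concave. A loss $\lambda$ is called $\alpha$-exp-concave if $e^{-\alpha\lambda}$ is concave, and minimizing a sum of such losses amounts to maximizing a product of concave gains. We show that all these problems admit the leading regret terms of the stock market of the same dimension.

## II. Portfolios as Points of a Convex Set

Let $K\subset\mathbb R^d$, $d\ge1$, be a convex body, that is, a compact convex set with nonempty interior. A *gain* is a concave function $g:K\to[0,\infty)$ that is not identically zero. Every gain is positive on the interior of $K$. We write $\mathcal A$ for the set of affine gains. At time $t$ a sequential strategy chooses $\tilde b[t]\in K$ from $g_1,\dots,g_{t-1}$, and its wealth is multiplied by $g_t(\tilde b[t])$. In the stock market, $K$ is the simplex, $d=m-1$, and $g_t(b)=b^Tx[t]$ for a vector of price relatives $x[t]\in\mathbb R^m_+$.

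A transition path $\mathcal T_{k,n}$ consists of times $1=t_0<t_1<\dots<t_{k+1}=n+1$. Its $i$th segment has length $n_i=t_i-t_{i-1}$. The competitor uses one decision per segment, chosen in hindsight. The regret is the logarithm of

$$
R(\mathcal T_{k,n})=\frac{\prod_{i=1}^{k+1}\ \sup_{b\in K}\prod_{t=t_{i-1}}^{t_i-1}g_t(b)}{\prod_{t=1}^ng_t(\tilde b[t])}. \tag{1}
$$

A strategy is *strongly sequential* if it depends on none of $n$, $k$ and $\mathcal T_{k,n}$. A *weighting* $P$ is a probability law for the set of transition times in $\{2,3,\dots\}$. We write $P(\mathcal T_{k,n})$ for the probability that the transitions up to time $n$ are exactly $t_1,\dots,t_k$.

For the stock market, Kozat and Singer [1, Theorem 1] give a strongly sequential strategy with

$$
\ln R(\mathcal T_{k,n})\le(k+1)\Big[\frac d2\ln(n+1)+\ln2\Big]-\ln P(\mathcal T_{k,n}). \tag{2}
$$

The bracket is the bound of Cover and Ordentlich [2] for the Dirichlet$(\frac12,\dots,\frac12)$ prior. The weighting is that of Willems [3] or of Shamir and Merhav [4]; the latter gives $-\ln P\le(k+\epsilon)\ln n+O_\epsilon(k+1)$. On the simplex, Merhav's lower bound [5] shows that the coefficients $d/2$ per segment and $1$ per transition are optimal, and the constant term for $k=0$ is known [6], [7].

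For a general convex body, the best coefficient known to us comes from the uniform prior. Hazan, Agarwal and Kale [8], extending the argument of Blum and Kalai [9], bound its regret by $d(1+\ln(n+1))$. Combined with a weighting of the paths, as in [1], [10], [11], this gives

$$
\ln R(\mathcal T_{k,n})\le(k+1)\,d\,\big(1+\ln(n+1)\big)-\ln P(\mathcal T_{k,n}). \tag{3}
$$

If $K$ can be cut into $N$ simplices, one can average their Dirichlet priors at an extra cost of $\ln N$ per segment. But $N$ is not bounded in terms of $d$. A polytope within distance $1/n$ of a ball already needs order $n^{(d-1)/2}$ vertices, so this approach recovers little of the factor of two between (2) and (3).

Short sales are studied in [12], [13], restricted price sequences in [14], and density matrices in [15]. Recent work on changing competitors [16], [17] obtains rates up to constant or logarithmic factors. The algorithm of [18] lowers the computational cost on the simplex, with a larger coefficient of $\ln n$.

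We close the gap between (2) and (3) for every $K$. The main external tool is a formula of Burns, Levenberg, Ma'u and Révész [19], which builds on work of Bedford and Taylor and of Baran. It expresses the equilibrium measure of a convex body through the inscribed ellipses of Sarantopoulos [20]. Our contribution is to show that these ellipses control regret.

Several other ideas in the proofs have earlier sources. Our distance is a version of Wootters' statistical distance [21]. Dai and Prymak [22] bound covering numbers for a related metric, with a constant depending on $d$, in their construction of polynomial meshes. The reverse Santaló inequality is used to bound the measure of caps in [23]. For a fixed statistical model, the Fisher information formula for the constant term appears in [24], [25], and extra prior mass near the boundary is used in [7]. Our lower bounds use Shtarkov's sum [26] in its adaptive form [27], and a two-stage design like that of [28].

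Section III states the results. Section IV constructs the strategies, proves the bounds and describes the computation. Section V works out examples.

## III. Upper and Lower Bounds

### A. A Fixed Decision in Each Segment

*Theorem 1:* For every convex body $K\subset\mathbb R^d$ and every weighting $P$, there is a strongly sequential strategy such that, for all sequences of concave gains and all $n$, $k$ and $\mathcal T_{k,n}$,

$$
\ln R(\mathcal T_{k,n})\le\sum_{i=1}^{k+1}\Big[\frac d2\ln\Big(1+\frac{n_i}d\Big)+\frac{7d}2\Big]-\ln P(\mathcal T_{k,n}). \tag{4}
$$

In particular, one such strategy satisfies, with $\bar n=n/(k+1)$,

$$
\ln R(\mathcal T_{k,n})\le(k+1)\frac d2\ln\Big(1+\frac{\bar n}d\Big)+k\ln\bar n+(k+1)\Big(\frac{7d}2+3\Big)+2\ln(2+\ln\bar n). \tag{5}
$$

If $n$ and $k$ are known, the last term can be omitted.

The bounds depend on $K$ only through its dimension. The strategy always plays in $K$, and it needs only the value and one supergradient of each gain at the point played. For $\alpha$-exp-concave losses, the bounds are divided by $\alpha$. In the stock market, with the weightings of [1], the strategy coincides with that of [1].

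### B. The Exact Cost of a Segment

The constant term depends on $K$ and on which gains can occur. An *experiment* is a finite family $E=(E_i)$ of nonnegative affine functions on $K$ with $\sum_iE_i\equiv1$. Zero members are discarded. Its Fisher information at an interior point $y$ is

$$
I_E(y)=\sum_i\frac{\nabla E_i\,\nabla E_i^T}{E_i(y)}.
$$

A *market* is a set $\mathcal X\subset\mathcal A$. An $\mathcal X$-experiment is one whose members are positive multiples of elements of $\mathcal X$. We call $\mathcal X$ *regular* if the gradients of some $\mathcal X$-experiment span $\mathbb R^d$. The unrestricted market $\mathcal A$ is regular. Put

$$
j(y)=\sup_{\mathcal X\text{-experiments }E}\sqrt{\det I_E(y)},\qquad J=\int_Kj(y)\,dy. \tag{6}
$$

Let $V_{k,n}$ be the minimax regret over gains from $\mathcal X$ and paths with $k$ transitions, for strategies that know $n$ and $k$.

*Theorem 2:* Let $\mathcal X$ be a regular market on a convex body $K\subset\mathbb R^d$.

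(a) For every $\epsilon>0$ there is an $\ell_0$ with the following property. For every weighting $P$, some strongly sequential strategy satisfies, for all gains from $\mathcal X$ and all $\mathcal T_{k,n}$,

$$
\ln R(\mathcal T_{k,n})\le\sum_{i=1}^{k+1}\Big[\frac d2\ln\frac{\max(n_i,\ell_0)}{2\pi}+\ln J+\epsilon\Big]-\ln P(\mathcal T_{k,n}). \tag{7}
$$

(b) The constant is exact:

$$
V_{0,n}=\frac d2\ln\frac n{2\pi}+\ln J+o(1). \tag{8}
$$

(c) We have

$$
J\le J_d:=\frac{\pi^{(d+1)/2}}{\Gamma\big(\frac{d+1}2\big)}, \tag{9}
$$

with equality for the simplex with $\mathcal X=\mathcal A$.

When $\mathcal X=\mathcal A$, (a) and (b) also hold for the class of all concave gains.

Thus the minimax regret of the long-only stock market [6] is, up to $o(1)$, the largest possible in its dimension. Moreover, $(2\pi)^{-d/2}J_d\le2^{1-d/2}<2$. Taking $\epsilon$ small in (7) therefore shows that, for all $n\ge\ell_0$ and all $k$, inequality (2) holds as written on every convex body and for all concave gains.

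### C. Optimality for Every Number of Transitions

*Theorem 3:* For every regular market on a convex body $K\subset\mathbb R^d$, and for the class of all concave gains,

$$
V_{k,n}=\Big((k+1)\frac d2+k\Big)\ln\frac n{k+1}+O(k+1), \tag{10}
$$

uniformly in $0\le k<n$. The implied constant depends only on $K$ and the market.

The lower bound follows the pattern of [5]. It shows that neither leading coefficient in Theorem 1 can be reduced on any convex body.

### D. Constrained and Leveraged Portfolios

*Corollary 4:* Suppose the price relatives lie in a known set $X\subset\mathbb R_+^m$. Let $\mathcal B\subset\{b\in\mathbb R^m:\sum_jb_j=1\}$ be compact and convex. Assume that, for each $x\in X$, the function $b^Tx$ is nonnegative and not identically zero on $\mathcal B$. Let $d\ge1$ be the dimension of the orthogonal projection of $\mathcal B$ onto the span of $X$. Then a strategy with values in $\mathcal B$ satisfies (4), or (5), against all switching portfolios from $\mathcal B$.

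Here $d\le\min(m-1,\dim\operatorname{span}X)$. Negative positions are allowed, and the bounds have no further dependence on $m$ or on the leverage.

## IV. Construction of the Universal Strategies

*Proof of Theorem 1:* We define a prior on $K$, show that it gives enough mass to a neighborhood of every point, and then mix over transition paths.

**The prior.** For an interior point $y$, let $B_y$ be the set of $h\in\mathbb R^d$ for which there is a $w\in K$ such that the possibly degenerate ellipse

$$
\gamma(\theta)=\frac{y+w}2+\frac{y-w}2\cos\theta+h\sin\theta,\qquad\theta\in\mathbb R, \tag{11}
$$

lies in $K$. This ellipse passes through $y$ with velocity $h$. The admissible triples $(y,w,h)$ form a compact convex set, invariant under $h\mapsto-h$. Hence $B_y$ is an origin-symmetric convex body. Its support function is concave in $y$, and so is continuous on the interior of $K$.

Write $|\cdot|$ for volume and $B^\circ=\{\xi:\xi^Th\le1\text{ for all }h\in B\}$ for the polar body. We use three published results.

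1. *Burns–Levenberg–Ma'u–Révész* [19]. The complex Monge–Ampère measure of the Siciak–Zaharjuta extremal function of $K$, called the equilibrium measure, has total mass $(2\pi)^d$. On the interior of $K$ it has density $d!\,|B_y^\circ|$. We need only the consequence
$$
Z:=\int_{\operatorname{int}K}|B_y^\circ|\,dy\le\frac{(2\pi)^d}{d!}. \tag{12}
$$
2. *Kuperberg* [29]. Every origin-symmetric convex body $B\subset\mathbb R^d$ satisfies $|B|\,|B^\circ|\ge\pi^d/d!$.
3. *Rogers–Shephard* [30]. Every convex body $D\subset\mathbb R^d$ satisfies $|D-D|\le\binom{2d}d|D|\le4^d|D|$.

Our prior $\mu$ is the probability measure with density $|B_y^\circ|/Z$ on the interior of $K$.

Put $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$. For an affine function $a$,

$$
a(\gamma(\theta))=c^2a(y)+2sc\,\nabla a^Th+s^2a(w). \tag{13}
$$

Since $K$ is an intersection of half-spaces, the ellipse lies in $K$ if and only if

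$$
(\nabla a^Th)^2\le a(y)\,a(w)\qquad\text{for all }a\in\mathcal A. \tag{14}
$$

**A distance on $K$.** For an experiment $E$, let $\psi_E(y)$ be the unit vector with entries $\sqrt{E_i(y)}$. Define

$$
H(y,z)=\sup_E\|\psi_E(y)-\psi_E(z)\|,
$$

where the supremum is over all experiments and the norm is Euclidean. Then $H$ satisfies the triangle inequality, and $H^2\le2$. The function $H(y,\cdot)^2$ is convex and lower semicontinuous, being a supremum of the continuous convex functions $2-2\sum_i\sqrt{E_i(y)E_i(\cdot)}$.

Let $a$ be an affine map of $K$ onto $[0,1]$ whose gradient is parallel to $y-z$. The experiment $(a,1-a)$ shows that

$$
\|y-z\|\le\operatorname{diam}(K)\,|a(y)-a(z)|\le2\operatorname{diam}(K)\,H(y,z). \tag{15}
$$

*Lemma 1:* If the ellipse (11) lies in $K$, then $H(y,\gamma(\theta))\le|\theta|/2$ for $|\theta|<\pi$.

*Proof:* Here $c>0$. By (13) and (14), every $a\in\mathcal A$ satisfies

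$$
\Big|\sqrt{a(\gamma(\theta))}-c\sqrt{a(y)}\Big|\le|s|\sqrt{a(w)}.
$$

Square this and sum over the members of an experiment. With $p=\psi_E(\gamma(\theta))^T\psi_E(y)$, we get $1+c^2-2cp\le s^2$, that is, $p\ge c$. The squared distance between the two unit vectors is therefore at most $2-2c\le\theta^2/4$. ∎

For $b\in K$ and $0<r\le1$, define

$$
D=\{z\in K:H(b,z)\le r\},\qquad U(b,r)=\tfrac12(b+D).
$$

The next lemma is the key step. It holds at corners and other boundary points as well as in the interior.

*Lemma 2:* $\mu(U(b,r))\ge(r/16)^d$.

*Proof:* By the convexity of $H(b,\cdot)^2$, the compact set $D$ is convex and contains $b+\frac{r^2}2(K-b)$. So $D$ is a convex body. For the same reason, $H(b,y)\le r/\sqrt2$ for all $y\in U(b,r)$.

Take such a $y$ in the interior of $K$, a vector $h\in B_y$, and a corresponding ellipse. Let $\theta=\arcsin(r/2)\le\pi r/6$. By Lemma 1,

$$
H(b,\gamma(\pm\theta))\le\Big(\frac1{\sqrt2}+\frac\pi{12}\Big)r<r.
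$$

Both points $\gamma(\pm\theta)$ thus lie in $D$. Their difference is $2h\sin\theta=rh$. Hence $rB_y\subset D-D$, and the Rogers–Shephard inequality gives $|B_y|\le(4/r)^d|D|$.

By (12) and Kuperberg's inequality, the density of $\mu$ at $y$ is at least

$$
\frac{d!}{(2\pi)^d}\cdot\frac{\pi^d}{d!\,|B_y|}\ge\frac{(r/8)^d}{|D|}.
$$

Since $|U(b,r)|=2^{-d}|D|$, the lemma follows. ∎

*Lemma 3:* Let $f=a_1\cdots a_\ell$ with $a_t\in\mathcal A$, and let $b$ maximize $f$ on $K$. Then $f\ge e^{-5\ell r^2/8}f(b)$ on $U(b,r)$.

*Proof:* We have $f(b)>0$. For each $z\in K$, the derivative of $\ln f$ at $b$ in the direction $z-b$ is nonpositive. This says that $\sum_ta_t(z)/a_t(b)\le\ell$. Therefore

$$
E_t=\frac{a_t}{\ell\,a_t(b)}\quad(1\le t\le\ell),\qquad E_0=1-\sum_{t=1}^\ell E_t \tag{16}
$$

form an experiment, and $E_0(b)=0$.

Fix $z\in D$ and put $v_t=\sqrt{a_t(z)/a_t(b)}$. Computing the same squared distance in two ways gives

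$$
\frac2\ell\sum_t(1-v_t)=\frac1\ell\sum_t(1-v_t)^2+E_0(z)=\|\psi_E(b)-\psi_E(z)\|^2\le r^2.
$$

The function $q(v)=-\ln\frac{1+v^2}2$ has $q(1)=0$, $q'(1)=-1$, and $q''(v)=2(v^2-1)/(1+v^2)^2\le\frac14$. Thus $q(v)\le(1-v)+\frac18(1-v)^2$, and

$$
\ln\frac{f(b)}{f((b+z)/2)}=\sum_tq(v_t)\le\frac{\ell r^2}2+\frac{\ell r^2}8.\qquad∎
$$

Take $r_\ell=\sqrt{d/(\ell+d)}$. Since $\frac58+\ln16<\frac72$, Lemmas 2 and 3 show that every product $f$ of $\ell$ affine gains, with maximizer $b$, satisfies

$$
\int_{U(b,r_\ell)}f\,d\mu\ \ge\ e^{-7d/2}\Big(1+\frac\ell d\Big)^{-d/2}\max_Kf. \tag{17}
$$

**The sequential strategy.** Let $\beta[1],\beta[2],\dots$ be a random piecewise constant sequence. Its transition times have law $P$, and its values on the segments are independent with law $\mu$. Given affine gains $a_1,\dots,a_{t-1}$, set

$$
W_{t-1}=\mathbb E\prod_{u<t}a_u(\beta[u]),\qquad
\tilde b[t]=\frac1{W_{t-1}}\,\mathbb E\Big[\beta[t]\prod_{u<t}a_u(\beta[u])\Big]. \tag{18}
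$$

Each $\beta[u]$ is almost surely interior to $K$. Hence $W_{t-1}>0$ and $\tilde b[t]$ is interior, so $g_t$ has a supergradient $\xi_t$ there. After playing $\tilde b[t]$, define

$$
a_t(b)=g_t(\tilde b[t])+\xi_t^T(b-\tilde b[t]).
$$

This is the usual linearization. By concavity $a_t\ge g_t\ge0$ on $K$, so $a_t\in\mathcal A$. Because $a_t$ is affine, $g_t(\tilde b[t])=a_t(\tilde b[t])=W_t/W_{t-1}$. Telescoping, and keeping only one transition path, gives

$$
\prod_{t=1}^ng_t(\tilde b[t])=W_n\ge P(\mathcal T_{k,n})\prod_{i=1}^{k+1}\int\prod_{t=t_{i-1}}^{t_i-1}a_t\,d\mu. \tag{19}
$$

Applying (17) to each segment and using $a_t\ge g_t$ proves (4).

For (5) we mix over switching rates, as in [31]. Draw an integer $u\ge1$ with probability $1/(u(u+1))$. Given $u$, place transitions independently, each with probability $e^{-u}$. Consider $u=1+\lfloor\ln\bar n\rfloor$. Then $ne^{-u}\le k+1$ and $-\ln(1-e^{-u})\le2e^{-u}$, so

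$$
-\ln P(\mathcal T_{k,n})\le2\ln(u+1)+ku+2(k+1).
$$

Substituting in (4) and applying Jensen's inequality to the sum gives (5). If $n$ and $k$ are known, we use this value of $u$ alone, which removes the term $2\ln(u+1)$. ∎

*Proof of Theorem 2:* We begin with (c), which also shows that $J$ is finite.

**Part (c).** Let $h\in B_y$. By (14), every experiment satisfies $h^TI_E(y)h\le\sum_iE_i(w)=1$. Hence $B_y^\circ$ contains the image of the unit ball under $I_E(y)^{1/2}$. With $\kappa_d=\pi^{d/2}/\Gamma(1+d/2)$ the volume of that ball,

$$
\kappa_d\,j(y)\le|B_y^\circ|. \tag{20}
$$

By (12), $J\le(2\pi)^d/(d!\,\kappa_d)$. This equals $J_d$ by the duplication formula for $\Gamma$.

On the simplex, it suffices to check (14) for the $m=d+1$ coordinate functions. So $B_y$ consists of the tangent vectors $h$ with $\sum_ih_i^2/y_i\le1$. This is the Fisher ellipsoid of the experiment $E_i(b)=b_i$, and (20) is an equality. In the coordinates $y_1,\dots,y_d$ we get $j(y)=\prod_{i=1}^my_i^{-1/2}$, whose integral is $J_d$. The calculation also identifies $\mu$ on the simplex as the Dirichlet$(\frac12,\dots,\frac12)$ law.

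**Part (a).** If $y$ is at distance at least $\delta$ from $\partial K$, then every $a\in\mathcal A$ satisfies $\|\nabla a\|\le a(y)/\delta$. Consequently, whenever $u=\|z-y\|/\delta<1$, every experiment satisfies

$$
I_E(y)\preceq\delta^{-2}\,\mathrm{Id},\qquad\frac{I_E(y)}{1+u}\preceq I_E(z)\preceq\frac{I_E(y)}{1-u}. \tag{21}
$$

Thus $j$ is continuous on the interior of $K$. By regularity it is positive there.

We may add the constant gain $1$ to $\mathcal X$ without changing $j$. Indeed, deleting constant members from an experiment and rescaling the rest can only increase its information.

Choose $\eta\in(0,1)$ with $\ln\frac{1+\eta}{1-\eta}<\epsilon$. Let $L$ be the set of points of $K$ within distance $2\delta$ of $\partial K$. Since $\mu$ has a density, $\mu(L)\to0$ as $\delta\to0$. Fix $\delta$ so small that

$$
\frac\eta{\mu(L)}\,e^{-7d/2}\,2^{-d/2}\ge\frac{(2\pi)^{d/2}}J. \tag{22}
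$$

We run (18) with the prior

$$
\nu=(1-\eta)\,\frac{j(y)\,dy}J+\eta\,\mu(\,\cdot\mid L).
$$

By (19), it suffices to prove the following for all large $\ell$ and every product $f=a_1\cdots a_\ell$ of gains from $\mathcal X$:

$$
\int f\,d\nu\ge\frac{e^{-\epsilon}}J\Big(\frac{2\pi}\ell\Big)^{d/2}\max_Kf. \tag{23}
$$

Shorter products can be padded with the gain $1$. Let $b$ maximize $f$.

Suppose first that $b$ is within $\delta$ of $\partial K$. By (15), $U(b,r_\ell)\subset L$ as soon as $r_\ell\operatorname{diam}(K)\le\delta$. Then (17), (22) and the inequality $1+\ell/d\le2\ell$ give (23).

Otherwise $b$ is interior and $\nabla\ln f(b)=0$. So $E_0\equiv0$ in (16), and $E$ is an $\mathcal X$-experiment. Write $I=I_E(b)$, so that $\det I\le j(b)^2$. The matrix $I$ may be singular, and we replace it by $M=I+\tau\,\mathrm{Id}$. By (21),

$$
\det M\le j(b)^2+(\delta^{-2}+\tau)^d-\delta^{-2d}.
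$$

The function $j$ is bounded away from zero on the points at distance at least $\delta$ from $\partial K$. We can therefore fix $\tau>0$, independently of $f$ and $\ell$, so that $\det M\le(1+\eta)^2j(b)^2$.

For $\|h\|\le\ell^{-1/3}$, put $z_t=\nabla a_t^Th/a_t(b)$. Then

$$
|z_t|\le\ell^{-1/3}/\delta,\qquad\sum_tz_t=0,\qquad\sum_tz_t^2=\ell\,h^TIh\le\ell\,h^TMh.
$$

Expanding $\ln(1+z_t)$ gives $f(b+h)\ge f(b)\exp\big(-(1+o(1))\frac\ell2h^TMh\big)$. Also $j(b+h)=(1+o(1))j(b)$ by (21). Both error terms are uniform in $f$ and $h$. Since $M\succeq\tau\,\mathrm{Id}$, the ball $\|h\|\le\ell^{-1/3}$ carries a fraction $1-o(1)$ of the Gaussian integral, again uniformly. Hence

$$
\int f\,d\nu\ge(1-o(1))\,\frac{1-\eta}J\,\frac{j(b)}{\sqrt{\det M}}\Big(\frac{2\pi}\ell\Big)^{d/2}f(b).
$$

By the choice of $\eta$ and $\tau$, this proves (23) for large $\ell$. When $\mathcal X=\mathcal A$, the linearization following (18) extends the result to concave gains.

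**Part (b).** The upper bound is (a) with the weighting that never switches.

For the lower bound, choose at each time an $\mathcal X$-experiment $E^{(t)}$, possibly depending on earlier outcomes. An outcome string $\omega=(i_1,\dots,i_n)$ specifies gains in $\mathcal X$ proportional to $E^{(t)}_{i_t}$. The constants of proportionality cancel in (1).

For a competing decision sequence $\beta$, let $p_\beta(\omega)=\prod_tE^{(t)}_{i_t}(\beta[t])$. For a sequential strategy, let $Q(\omega)=\prod_tE^{(t)}_{i_t}(\tilde b[t])$. Both are probability distributions. A regret of at most $\rho$ means that $\max_\beta p_\beta(\omega)\le e^\rho Q(\omega)$ for all $\omega$. Summing over $\omega$ gives

$$
V_{k,n}\ge\ln\sum_\omega\max_\beta p_\beta(\omega). \tag{24}
$$

We first treat $n$ repetitions of one experiment $E$ with spanning gradients. Let $C$ be a closed cube in the interior of $K$. We claim that

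$$
\sum_\omega\max_{b\in C}p_b(\omega)\ge(1-o(1))\Big(\frac n{2\pi}\Big)^{d/2}\int_C\sqrt{\det I_E(b)}\,db. \tag{25}
$$

Let $\phi_i$ be the frequency of outcome $i$ in $\omega$, and let

$$
T(\omega)=\{b\in C:\ |\phi_i-E_i(b)|\le n^{-1/3}\text{ for all }i\}.
$$

This set is compact and convex, with diameter $O(n^{-1/3})$. By Chebyshev's inequality, $p_b\{\omega:b\in T(\omega)\}\to1$ uniformly on $C$. Therefore

$$
(1-o(1))\int_C\sqrt{\det I_E(b)}\,db\le\sum_\omega\int_{T(\omega)}p_b(\omega)\sqrt{\det I_E(b)}\,db. \tag{26}
$$

When $T(\omega)$ is nonempty, let $\hat b$ maximize $p_b(\omega)$ on it. On $T(\omega)$, the Hessian of $-\ln p_b(\omega)$ is

$$
n\sum_i\phi_i\frac{\nabla E_i\nabla E_i^T}{E_i(b)^2}\succeq(1-o(1))\,n\,I_E(\hat b).
$$

Taylor's formula and first-order optimality on a convex set then give

$$
p_b(\omega)\le p_{\hat b}(\omega)\exp\Big(-(1-o(1))\frac n2(b-\hat b)^TI_E(\hat b)(b-\hat b)\Big).
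$$

Using (21), each inner integral in (26) is at most $(1+o(1))(2\pi/n)^{d/2}p_{\hat b}(\omega)$, uniformly in $\omega$. This proves (25).

Now fix $\epsilon\in(0,1)$. By (21), an experiment that nearly attains $j$ at one point nearly attains it at all nearby points. So there are finitely many disjoint closed cubes $C_l$ in the interior of $K$, and $\mathcal X$-experiments $E^l$ with spanning gradients, such that

$$
\sum_l\int_{C_l}\sqrt{\det I_{E^l}(b)}\,db\ge(1-\epsilon)J.
$$

For the first $n_0$ rounds, use any fixed $\mathcal X$-experiment with spanning gradients. Then $b$ is an affine function of the outcome probabilities. Substituting the frequencies estimates $b$ with mean squared error $O(1/n_0)$, uniformly on $K$. For a large fixed $n_0$ there are thus disjoint sets $\Omega_l$ of initial strings with $p_b(\Omega_l)\ge1-\epsilon$ for all $b\in C_l$.

After a string in $\Omega_l$, use $E^l$ for the remaining $n-n_0$ rounds. Bound the maximum in (24) from below by using the point of $C_l$ that maximizes the probability of the remaining string $\omega'$. This point does not depend on the initial string. Summing over $\Omega_l$ first, and then applying (25), gives

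$$
e^{V_{0,n}}\ge(1-\epsilon)\sum_l\sum_{\omega'}\max_{b\in C_l}p_b(\omega')\ge(1-\epsilon)^2(1-o(1))\Big(\frac n{2\pi}\Big)^{d/2}J.
$$

Letting $\epsilon\to0$ proves (8). The lower bound also applies to concave gains, since they include the affine ones. ∎

*Proof of Theorem 3:* The upper bound is Theorem 1 with $n$ and $k$ known. If $n<2k+1$, the lower bound follows from $V_{k,n}\ge0$. Otherwise put

$$
\ell=\Big\lfloor\frac n{2k+1}\Big\rfloor\ge\frac n{4(k+1)},
$$

and divide the first $(2k+1)\ell$ rounds into $2k+1$ windows of length $\ell$. In every round, use the same $\mathcal X$-experiment $E$ with spanning gradients. We construct a finite family of competitors and a decoder for it.

Some member of $E$, say $E_1$, is nonconstant. Choose closed cubes $C_0,C_1\subset K$ with $\max_{C_0}E_1<\min_{C_1}E_1$. By Chebyshev's inequality, there is a constant $q$ such that $q$ outcomes generated by a point of either cube identify that cube with error probability at most $1/100$.

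Segment $i$ will contain window $2i-1$. Its decision is taken from a grid in $C_{i\bmod2}$ of spacing $A/\sqrt\ell$. For a large constant $A$, the frequency estimator above identifies the grid point from this window with probability at least $1/2$. The grid has at least $(c_0\ell)^{d/2}$ points, for a constant $c_0>0$.

Transition $i$ is placed at one of the times $(2i-1)\ell+1+uq$, where $0\le u\le\lfloor\ell/q\rfloor$. There are at least $\ell/q$ choices. The decoder classifies each complete block of $q$ rounds in window $2i$, and selects the transition time that disagrees with the fewest classifications. It can fail only if, for some $v\ge1$, at least half of the $v$ blocks immediately before, or immediately after, the true transition are misclassified. This has probability at most

$$
2\sum_{v\ge1}2^v100^{-v/2}=\frac12.
$$

Under any competitor $\beta$ in the family, the windows are independent. So the decoder returns $\beta$ with $p_\beta$-probability at least $2^{-(2k+1)}$. The decoding regions are disjoint, and (24) gives

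$$
e^{V_{k,n}}\ge2^{-(2k+1)}(c_0\ell)^{(k+1)d/2}(\ell/q)^k.
$$

Taking logarithms proves (10). ∎

*Proof of Corollary 4:* For $x\in X$, the gain $b^Tx$ depends only on the projection of $b$ onto the span of $X$. The projection of $\mathcal B$ is a convex body in its $d$-dimensional affine hull. Apply Theorem 1 to this body, and at each time play any preimage in $\mathcal B$. ∎

### A. Algorithmic Description

The mixture (18) can be computed on a transition diagram, as in [1], [3]. Under the weighting used for (5), the conditional probability of a transition at time $t$ depends only on $t$ and the number $s$ of earlier transitions. Call it $\pi_t(s)$.

Keep a polynomial $F_{t,s}(b)$ for each $0\le s<t$, starting from $F_{1,0}=1$. Terms with $s$ outside this range are zero. The decision and the update are

$$
\tilde b[t]=\frac{\sum_s\int b\,F_{t,s}\,d\mu}{\sum_s\int F_{t,s}\,d\mu},
$$

$$
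F_{t+1,s}=\big(1-\pi_{t+1}(s)\big)\,a_tF_{t,s}+\pi_{t+1}(s-1)\int a_tF_{t,s-1}\,d\mu.
$$

Each $F_{t,s}$ has degree less than $t$. For fixed $d$, round $t$ therefore takes $O(t^{d+1})$ arithmetic operations, given the moments of $\mu$ and the numbers $\pi_t(s)$. These quantities do not depend on the data. We make no claim about the cost of tabulating them for a general $K$.

## V. Examples

*Leverage under price limits.* Suppose every price relative lies in $[1-\sigma,1+\sigma]$, where $0<\sigma<1$. The portfolios whose wealth can never become negative are those with $\|b\|_1\le1/\sigma$. Corollary 4 applies to this set with $d=m-1$. It also applies after intersecting the set with a convex risk constraint such as $b^T\Sigma b\le v$. With $\sigma=0.1$, for instance, the competitor may switch among portfolios of gross exposure ten, and the leading terms of the regret are still those of (2).

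*Ellipsoids.* Let $K$ be the unit ball and $\mathcal X=\mathcal A$. Every experiment has the form $E_i(y)=p_i(1+v_i^Ty)$, with $\|v_i\|\le1$, $\sum_ip_i=1$ and $\sum_ip_iv_i=0$. As in the trace inequality of Gill and Massar [28],

$$
\operatorname{tr}\big[(\mathrm{Id}-yy^T)I_E(y)\big]=\sum_ip_i\frac{\|v_i\|^2-(v_i^Ty)^2}{1+v_i^Ty}\le\sum_ip_i(1-v_i^Ty)=1.
$$

The arithmetic–geometric mean inequality gives $\det I_E(y)\le d^{-d}/(1-\|y\|^2)$. Equality holds for equal weights on the vectors $\pm e_1,\dots,\pm e_d$, where the $e_i$ are orthonormal and $e_1$ is parallel to $y$. Integrating gives $J=d^{-d/2}J_d$. By affine invariance, the static minimax regret on any ellipsoid is $\frac d2\ln d+o(1)$ less than on the simplex.

*Density matrices.* Let $K$ be the set of $N\times N$ complex positive semidefinite matrices of trace one, with gains $\operatorname{tr}(bM)$ for nonzero $M\succeq0$. Theorems 1–3 apply with $d=N^2-1$, so the optimal coefficient per segment is $(N^2-1)/2$. For $N=2$ the set is a three-dimensional ball, and

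$$
V_{0,n}=\frac32\ln\frac n{6\pi}+2\ln\pi+o(1).
$$

## VI. Conclusion

The leading terms of the switching guarantee of Kozat and Singer hold on every convex decision set and for all nonnegative concave gains, and they are optimal on each such set. The equilibrium measure plays the role that the Dirichlet prior plays on the simplex. Its total mass is the same for all convex bodies of a given dimension. This yields both a bound that is uniform over decision sets and the extremality of the simplex for the cost of a segment.

We have not determined the constant term of $V_{k,n}$ for $k\ge1$. Nor do we know whether the simplex is extremal at every finite horizon.
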